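\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ww}{\bm{w}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\rr}{\bm{r}}
\newcommand{\zz}{\bm{\zeta}}
\newcommand{\ws}{\ww^{\star}}
\newcommand{\wD}{\ww^{\star}_{\D}}
\newcommand{\LL}{\bm{\Lambda}}
\newcommand{\LLa}{\tilde{\bm{\Lambda}}}
\newcommand{\Sep}{S_{e,\bm{p}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tv}{dist_{TV}}
\DeclareMathOperator{\Pd}{Pdim}

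\title{Error Bounds for Collaborative Inference Systems:\\
A Short Proof for Federated Early Exit Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Collaborative Inference System (CIS), small devices answer the requests
they can and pass the others to larger models. Kaplan et al.\ (2024) train such
models with a federated algorithm, and bound its true error by a generalization
term, a bias term, and an optimization term. Their proof combines a
virtual-sequence analysis of federated averaging with uniform convergence. We
give a short, self-contained proof that needs neither. Because the server
projects onto a bounded set, the drift of the local models costs no more than
ordinary gradient noise, and each communication round obeys the textbook
recursion of projected stochastic gradient descent. The two statistical terms
follow from the mean and variance of a single gradient. The argument also
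removes the heterogeneity constant from the bound and gains a factor equal to
the number of local steps.
\end{abstract}

\section{Introduction}
Phones, edge servers, and data centers can host models of very different sizes.
A Collaborative Inference System (CIS) exploits this by forwarding difficult
requests to stronger nodes. When the models are the exits of one early exit
network, they share parameters and can be trained together by Federated
Learning (FL).

\citet{kaplan} designed an FL algorithm for this setting. Their main theorem
describes how the weights given to the exits, and the probabilities with which
nodes train them, affect the loss at inference time. Its proof follows several
virtual sequences through every local step. It imports three lemmas and an
induction from \citet{li}, adds two lemmas on sampling and projection, and
bounds the generalization error through Rademacher complexity.

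Two observations make most of this unnecessary. First, the gradient bound $G$
in the theorem satisfies $G\ge LR$ by definition, where $L$ is the smoothness
constant and $R$ is the diameter of the hypothesis space. In a round whose step
sizes sum to $h$, a local model moves by at most $hG$ in root mean square. Its
expected update therefore differs from a gradient step by at most $LGh^2/2$.
This changes the squared distance to the optimum by at most
$RLGh^2\le G^2h^2$, and a term of that size is already present in the analysis
of Stochastic Gradient Descent (SGD). Second, smoothness and strong convexity
let us compare the empirical and expected objectives at one point, instead of
uniformly over all models.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the optimization bound with two short lemmas and a scalar
recursion indexed by rounds. No virtual sequence, heterogeneity measure, or
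earlier FL result is used.
\item We obtain the generalization and bias terms from the variance of a sample
mean. A separate paragraph uses the classical VC inequality to recover the
original constants as well.
\item We improve the optimization term from $B/(JT)$ to $B_0/(J^2T)$, where
$B_0\le B$, $J$ counts local steps, and $T$ counts rounds. The proof covers
every server learning rate for which the theorem is true.
\end{enumerate}

\section{Background and Related Work}
We know of no proof of the theorem other than the original one. This section
reviews the techniques behind that proof and those that ours borrows.

\subsection{Virtual Sequences}
\citet{stich} and \citet{li} analyze local SGD by tracking the average of the
local models between communications. \citet{salehi} extend the method to
unreliable participation, and \citet{kaplan} adapt their argument to node--exit
pairs. We track only the models that the server actually computes.

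\subsection{Rounds as Inexact Gradient Steps}
Viewing a round as one biased gradient step is an established idea. See
\citet{scaffold}, the overview in \citet[Sec.~3.1]{wang}, and, for
inverse-probability weights, \citet{chen}. These analyses require the total
step of a round to be $\bigO(1/L)$, whereas the schedule studied here can start
with a total step of order $1/\mu$. Closest to our recursion is the work of
\citet{zheng}, who obtain a $1/T$ rate for projected SGD with biased and stale
gradients, without local steps.

The individual tools are also known. Nonexpansiveness of the gradient step is
used to control local models by \citet{scaffold} and \citet{dai}. Measuring a
gradient error against the size of the domain is standard for inexact methods
\citep{daspremont}. The recursion we reach is that of
\citet[Sec.~2.1]{nemirovski}. We solve it by weighted telescoping, as in
\citet{lacoste}, or by the comparison argument of \citet{chung}. Our
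contribution is to notice that, since $G\ge LR$, these crude estimates already
give the full theorem.

\subsection{Generalization under Strong Convexity}
Strongly convex problems can be learned at a dimension-free rate without
uniform convergence \citep{shalev}. Locating the empirical minimizer through the
empirical gradient at the population minimizer is a classical device, used for
instance by \citet{zhang}. \citet{scaman} study a related trade-off between
bias and variance for weighted federated objectives. We apply this device to
the weights of the exits.

\section{Federated Early Exit Networks Revisited}
We recall the problem (Sec.~\ref{sec:problem}) and the algorithm
(Sec.~\ref{sec:algorithm}) of \citet{kaplan}, state the theorem
(Sec.~\ref{sec:theory}), and show that its condition on the server learning
rate is necessary (Sec.~\ref{sec:config}).

\subsection{Problem Formulation}\label{sec:problem}
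There are $N$ nodes and $E$ exits. Node $i$ stores a dataset $S_i$, and the
points of $S=(S_1,\dots,S_N)$ are independent draws from $\D$. A model $\ww$
incurs loss $\ell^{(e)}(\ww,z)$ on the point $z$ at exit $e$. Given a
probability vector $\LL$ of serving rates, the aim is to minimize
\[
F_{\D,\LL}(\ww)\triangleq\sum_e\Lambda_eF_{\D,e}(\ww),
\qquad F_{\D,e}(\ww)\triangleq\E_{z\sim\D}\,\ell^{(e)}(\ww,z),
\]
over $\ww\in\W\subset\mathbb{R}^d$.

\subsection{Federated Learning Algorithm}\label{sec:algorithm}
In each round, node $i$ trains at most one exit, and it trains exit $e$ with
probability $p_{i,e}$. Let $\K$ be the set of pairs $k=(i,e)$ with $p_k>0$, and
let $\Sep$ pool the data of the nodes with $p_{i,e}>0$. Write $F_{i,e}$ and
$F_{S,e}$ for the averages of $\ell^{(e)}$ over $S_i$ and over $\Sep$. The
algorithm takes a server learning rate $\eta_s>0$ and a probability vector
$\LLa$ supported on the exits that have data. Terms with
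$\tilde\Lambda_e=0$ are omitted from sums weighted by $\LLa$. The aggregation
weights and the empirical objective are
\[
\alpha_{i,e}\triangleq\eta_s\tilde\Lambda_e\frac{|S_i|}{|\Sep|},
\qquad
F\triangleq\sum_e\tilde\Lambda_eF_{S,e}
=\frac1{\eta_s}\sum_{k\in\K}\alpha_kF_k,
\qquad\text{with }\sum_{k\in\K}\alpha_k=\eta_s .
\]
Training starts from $\ww^{(1)}\in\W$. In round $t$, each selected pair sets
$\ww_k^{(t,0)}=\ww^{(t)}$ and takes $J$ mini-batch steps, after which the server
aggregates and projects:
\begin{align*}
\ww_k^{(t,j+1)}&=\ww_k^{(t,j)}
 -\eta^{(t,j)}\nabla F_k\big(\ww_k^{(t,j)},\mathcal{B}_k^{(t,j)}\big),
 \qquad 0\le j<J,\\
\ww^{(t+1)}&=\Pi_\W\Big(\ww^{(t)}+\sum_{k\in\K}
 \frac{\alpha_k\xi_k^{(t)}}{p_k}\big(\ww_k^{(t,J)}-\ww^{(t)}\big)\Big).
\end{align*}
Here $\xi_k^{(t)}\in\{0,1\}$ indicates that $k$ is selected. As in the original
proof, the batches are fresh and uniform, and the selections are independent
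across nodes and independent of the past and of the batches.

\subsection{Theoretical Results}\label{sec:theory}
Let $\ws_{i,e}$, $\ws$, and $\wD$ minimize $F_{i,e}$, $F$, and $F_{\D,\LL}$.
The \emph{true error} is
\[
\epsilon_{\mathrm{true}}\triangleq
\E\,F_{\D,\LL}(\ww^{(T)})-F_{\D,\LL}(\wD),
\]
with the expectation taken over the data and the algorithm. The assumptions
below are those of \citet{kaplan}. They hold for all $(i,e)$ and almost every
$S$, with deterministic constants.

\begin{assumption}\label{a:bounded}
For $\ww\in\W$, all losses take values in $[0,M]$.
\end{assumption}
\begin{assumption}\label{a:domain}
$\W$ is a compact convex set of diameter $R$, and $\ws_{i,e}$, $\ws$, $\wD$ are
interior points of it.
\end{assumption}
\begin{assumption}\label{a:smooth}
$\nabla F_{i,e}$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a:convex}
$F_{i,e}$ is $\mu$-strongly convex.
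\end{assumption}
\begin{assumption}\label{a:variance}
For a random batch $\mathcal{B}$,
$\E_{\mathcal{B}}\norm{\nabla F_{i,e}(\ww,\mathcal{B})-\nabla F_{i,e}(\ww)}^2
\le\sigma_{i,e}^2$.
\end{assumption}

Local steps are not projected, so
Assumptions~\ref{a:smooth}--\ref{a:variance} must be read on a convex set
$\U\supseteq\W$ containing the points where gradients are evaluated. The
original proof treats these points as elements of $\W$, which is the case
$\U=\W$. We allow any $\U$, including $\mathbb{R}^d$. Since
$\nabla F_{i,e}(\ws_{i,e})=0$, we have
\begin{equation}\label{eq:grad}
\norm{\nabla F_{i,e}(\ww)}\le LR\qquad\text{for }\ww\in\W .
\end{equation}
Define $G_k\triangleq(\sigma_k^2+L^2R^2)^{1/2}$, $G\triangleq\max_kG_k$, and
\[
V\triangleq\sum_{k\in\K}\alpha_k^2\,\frac{1-p_k}{p_k}\,G_k^2,
\qquad
B_0\triangleq\sum_{k\in\K}\alpha_k^2\sigma_k^2+8(J-1)^2G^2+4J^2V .
\]
The constant of \citet{kaplan} is $B=B_0+6L\Gamma$, where $\Gamma\ge0$ measures
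heterogeneity.\footnote{Their $G_{i,e}$ is our $G_k^2$. As in their main text
and their use of it in the proofs, $G^2$ is the uniform bound on the second
moment of the stochastic gradients.}
Finally, let $\tv(\LLa,\LL)=\frac12\norm{\LLa-\LL}_1$, and let $\Pd(H_e)$ be
the pseudo-dimension of $H_e=\{\ell^{(e)}(\ww,\cdot):\ww\in\W\}$. It is at
least $1$, because a strongly convex function is not constant.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:bounded}--\ref{a:variance} hold, let $\eta_s>1/4$, and
set
\[
\eta^{(t,j)}=\frac{2}{\mu(\gamma+(t-1)J+j+1)},\qquad
\gamma\triangleq\max\{8\kappa,J\}-1,\qquad\kappa\triangleq\frac L\mu .
\]
Then, with $c\triangleq(1+4\eta_s)/2>1$, for every $T\ge1$,
\[
\epsilon_{\mathrm{true}}\le
\underbrace{\bigO\Bigg(\sum_e\tilde\Lambda_e
 \sqrt{\frac{\Pd(H_e)}{|\Sep|}}\Bigg)}_{\epsilon_{\mathrm{gen}}}
+\underbrace{\bigO\big(\tv(\LLa,\LL)\big)}_{\epsilon_{\mathrm{bias}}}
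+\underbrace{\bigO\bigg(\frac{B_0}{J^2T}
 +\frac{\mathbf{1}_{\{J=1\}}}{T^{c}}\bigg)}_{\epsilon_{\mathrm{opt}}},
\]
where the hidden constants depend only on $L,\mu,R,\eta_s$. The first two can
also be taken to be $CM$ and $2M$, with $C$ an absolute constant.
\end{theorem}

The proof is in the Technical Appendix. Since $B_0\le B$, the result contains
Theorem~1 of \citet{kaplan}, whose last term is $\bigO(B/(JT))$. The summand
$T^{-c}=o(1/T)$ accounts for the initial model. Their explicit bound (their
Theorem~2) has such a summand too, of order $1/T$, which their $\bigO$ notation
suppresses. It cannot be dropped when $J=1$, since exact gradient descent on a
single function has $B=0$.

\subsection{Configuration of the Server Learning Rate}\label{sec:config}
The original statement leaves $\eta_s$ unspecified. Its proof averages with the
weights $\alpha_k$, and so takes $\eta_s=1$. No bound of the stated form holds
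for $\eta_s\le1/4$, as the following example shows.

Take $N=E=J=1$, $p_{1,1}=1$, batches of size one, $\W=[-2,2]$, $w^{(1)}=0$, and
$\ell(w,z)=(w-z)^2/2$ with $z$ uniform on $\{-1,1\}$. The assumptions hold with
$L=\mu=\sigma=1$, the bias is zero, and $B=\eta_s^2$. The update is
$w^{(t+1)}=(1-\beta_t)w^{(t)}+\beta_tz_t$, where $\beta_t=2\eta_s/(t+7)$ and
$z_t$ is the sampled point. Fix $T$ and let $|S_1|\to\infty$. The
generalization term vanishes, and the $z_t$ converge in law to independent
signs. Hence
\[
2\epsilon_{\mathrm{true}}=\E\,(w^{(T)})^2\longrightarrow
\sum_{t<T}\beta_t^2\prod_{t<s<T}(1-\beta_s)^2
=\Theta\Big(T^{-4\eta_s}\sum_{t<T}t^{4\eta_s-2}\Big).
\]
This is $\Theta(T^{-4\eta_s})$ for $\eta_s<1/4$ and $\Theta(T^{-1}\log T)$ for
$\eta_s=1/4$, and neither is $\bigO(1/T)$.

\section{Conclusion}
The error bound for federated early exit networks follows from two distance
estimates: from the server's model to the empirical minimizer, and from that
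minimizer to the true one. The first is the usual SGD recursion, and the second
is a variance computation. Our treatment of the drift relies on the projection
and on $G\ge LR$, both part of the original theorem. It does not replace the
finer analyses of unconstrained federated averaging.

\begin{thebibliography}{99}\small

\bibitem[Chen et~al.(2020)]{chen}
W.~Chen, S.~Horv\'ath, and P.~Richt\'arik.
Optimal client sampling for federated learning. arXiv:2010.13723, 2020.

\bibitem[Chung(1954)]{chung}
K.~L. Chung. On a stochastic approximation method.
\emph{Ann. Math. Statist.}, 25(3):463--483, 1954.

\bibitem[Dai and Yan(2026)]{dai}
S.~Dai and M.~Yan. Federated optimization under averaged strong convexity
assumption. arXiv:2611.39302, 2026.

\bibitem[d'Aspremont(2008)]{daspremont}
A.~d'Aspremont. Smooth optimization with approximate gradient.
\emph{SIAM J. Optim.}, 19(3):1171--1183, 2008.

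\bibitem[Kaplan et~al.(2024)]{kaplan}
C.~Kaplan, A.~Rodio, T.~Si~Salem, C.~Xu, and G.~Neglia.
Federated learning for collaborative inference systems: The case of early exit
networks. arXiv:2405.04249, 2024.

\bibitem[Karimireddy et~al.(2020)]{scaffold}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~Reddi, S.~Stich, and A.~T. Suresh.
SCAFFOLD: Stochastic controlled averaging for federated learning.
In \emph{ICML}, 2020.

\bibitem[Lacoste-Julien et~al.(2012)]{lacoste}
S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach to obtaining an
$O(1/t)$ convergence rate for the projected stochastic subgradient method.
arXiv:1212.2002, 2012.

\bibitem[Li et~al.(2020)]{li}
X.~Li, K.~Huang, W.~Yang, S.~Wang, and Z.~Zhang.
On the convergence of FedAvg on non-IID data. In \emph{ICLR}, 2020.

\bibitem[Nemirovski et~al.(2009)]{nemirovski}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic
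approximation approach to stochastic programming.
\emph{SIAM J. Optim.}, 19(4):1574--1609, 2009.

\bibitem[Salehi and Hossain(2020)]{salehi}
M.~Salehi and E.~Hossain. Federated learning in unreliable and
resource-constrained cellular wireless networks. arXiv:2012.05137, 2020.

\bibitem[Scaman et~al.(2023)]{scaman}
K.~Scaman, M.~Even, B.~Le~Bars, and L.~Massouli\'e. Minimax excess risk of
first-order methods for statistical learning with data-dependent oracles.
arXiv:2307.04679, 2023.

\bibitem[Shalev-Shwartz et~al.(2009)]{shalev}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan.
Stochastic convex optimization. In \emph{COLT}, 2009.

\bibitem[Stich(2019)]{stich}
S.~U. Stich. Local SGD converges fast and communicates little.
In \emph{ICLR}, 2019.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}.
Cambridge University Press, first edition, 2018.

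\bibitem[Wang et~al.(2022)]{wang}
J.~Wang, R.~Das, G.~Joshi, S.~Kale, Z.~Xu, and T.~Zhang. On the unreasonable
effectiveness of federated averaging with heterogeneous data.
arXiv:2206.04723, 2022.

\bibitem[Zhang et~al.(2013)]{zhang}
Y.~Zhang, J.~C. Duchi, and M.~J. Wainwright. Communication-efficient algorithms
for statistical optimization. \emph{JMLR}, 14:3321--3363, 2013.

\bibitem[Zheng et~al.(2026)]{zheng}
X.~Zheng, T.~Javidi, and B.~Touri. Convex and non-convex federated learning
with stale stochastic gradients: Diminishing step size is all you need.
arXiv:2603.02639, 2026.

\end{thebibliography}

\appendix
\section*{Technical Appendix}
Throughout, $\Delta_t\triangleq\E\norm{\ww^{(t)}-\ws}^2\le R^2$. For a random
vector $X$ we use the norm $\rms{X}\triangleq(\E\norm{X}^2)^{1/2}$.

\section{Generalization and Bias Error}
We reduce Theorem~\ref{thm:main} to a bound on $\Delta_T$, which is proved
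independently in Appendix~\ref{app:opt}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\tau=\tv(\LLa,\LL)$ and $X_e=\nabla\ell^{(e)}(\wD,z)$, with $z\sim\D$.
Then $\norm{X_e}\le LR$ almost surely. Otherwise, with positive probability all
$|S_i|$ copies of $X_e$ at a node would fall in a small ball disjoint from
$\{\norm{x}\le LR\}$, and their average would violate~\eqref{eq:grad}.

Let $\bm{m}_e=\E X_e$. By~\eqref{eq:grad} and dominated convergence,
$\bm{m}_e=\nabla F_{\D,e}(\wD)$. As $\wD$ is an interior minimizer,
$\sum_e\Lambda_e\bm{m}_e=0$, and therefore
\[
\nabla F(\wD)=\sum_e\tilde\Lambda_e\big(\nabla F_{S,e}(\wD)-\bm{m}_e\big)
+\sum_e(\tilde\Lambda_e-\Lambda_e)\,\bm{m}_e .
\]
Each $\nabla F_{S,e}(\wD)$ averages $|\Sep|$ independent copies of $X_e$, so
its variance is at most $L^2R^2/|\Sep|$. Strong convexity, $\nabla F(\ws)=0$,
and the triangle inequality give
\[
\mu\rms{\ws-\wD}\le\rms{\nabla F(\wD)}\le LR\,\delta,
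\qquad
\delta\triangleq\sum_e\frac{\tilde\Lambda_e}{\sqrt{|\Sep|}}+2\tau .
\]
The function $F_{\D,\LL}$ is an average of $L$-smooth functions and has zero
gradient at $\wD$. Hence
\begin{equation}\label{eq:stat}
\epsilon_{\mathrm{true}}\le\frac L2\,\E\norm{\ww^{(T)}-\wD}^2
\le L\Delta_T+L\,\E\norm{\ws-\wD}^2
\le L\Delta_T+\kappa^2LR^2\delta^2 .
\end{equation}
Since $\delta^2\le3\delta$ and $\Pd(H_e)\ge1$, the last term gives
$\epsilon_{\mathrm{gen}}+\epsilon_{\mathrm{bias}}$. By Theorem~\ref{thm:opt},
$\Delta_T=\bigO(B_0/(J^2T)+R^2T^{-c})$. For $J\ge2$ the first summand absorbs
the second, because $L^2R^2\le G^2\le B_0/(2J^2)$. This proves the displayed
bound.

\emph{The alternative constants.} Only the last sentence of the theorem needs
learning theory. We use the VC inequality \citep[Thm.~8.3.23]{vershynin}: for
a class of sets of VC dimension at most $v$, where $v\ge1$, the empirical
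measure $P_n$ of $n$ independent draws from $P$ satisfies
$\E\sup_A|P_n(A)-P(A)|\le C\sqrt{v/n}$. For fixed $s$, the sets
$\{z:\ell^{(e)}(\ww,z)>s\}$ have VC dimension at most $\Pd(H_e)$. Writing
$\ell^{(e)}=\int_0^M\mathbf{1}_{\{\ell^{(e)}>s\}}\,ds$ gives
\[
\E\sup_{\ww\in\W}|F_{\D,e}(\ww)-F_{S,e}(\ww)|\le CM\sqrt{\Pd(H_e)/|\Sep|},
\]
where, by continuity, $\ww$ may be restricted to a countable dense set. We also
have $|F_{\D,\LL}-F_{\D,\LLa}|\le M\tau$ on $\W$, and
$\E F(\ww^{(T)})-\frac L2\Delta_T\le\E F(\ws)\le\E F(\wD)=F_{\D,\LLa}(\wD)$.
Together these yield
\[
\epsilon_{\mathrm{true}}\le
CM\sum_e\tilde\Lambda_e\sqrt{\frac{\Pd(H_e)}{|\Sep|}}+2M\tau+\frac L2\Delta_T .
\qedhere
\]
\end{proof}

\section{Optimization Error}\label{app:opt}
We need one textbook fact. If $f$ is $L$-smooth and $\mu$-strongly convex on
$\U$, and $0\le\eta\le1/L$, then
\begin{equation}\label{eq:contract}
\ww\mapsto\ww-\eta\nabla f(\ww)\quad\text{is $(1-\eta\mu)$-Lipschitz on }\U .
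\end{equation}
Indeed, for $f\in C^2$ the Jacobian is symmetric with spectrum in
$[0,1-\eta\mu]$. Mollification, which preserves $\mu$ and $L$, extends this to
any $f$ in the interior of $\U$, and continuity extends it to $\U$. All local
step sizes qualify, since $\eta^{(t,j)}\le1/(4L)$.

Fix a round $t$ and condition on $S$ and on $\ww=\ww^{(t)}$. We may let every
pair in $\K$, selected or not, run its local steps with its own independent
batches, as this does not change the law of $\ww^{(t+1)}$. Abbreviate
$\eta_j=\eta^{(t,j)}$, $\xi_k=\xi_k^{(t)}$, and $\ww_{k,j}=\ww_k^{(t,j)}$. Let
$\zz_{k,j}$ be the mini-batch gradient at $\ww_{k,j}$ minus
$\nabla F_k(\ww_{k,j})$, and let $h_t\triangleq\sum_{j<J}\eta_j$ be the total
step of the round.

The first lemma bounds how far a local model travels.

\begin{lemma}\label{lem:move}
For $0\le j\le J$, $\ \rms{\ww_{k,j}-\ww}\le G_k\sum_{l<j}\eta_l$.
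\end{lemma}
\begin{proof}
We have
\[
\ww_{k,j+1}-\ww=
\Big[\big(\ww_{k,j}-\eta_j\nabla F_k(\ww_{k,j})\big)
 -\big(\ww-\eta_j\nabla F_k(\ww)\big)\Big]
-\eta_j\big(\nabla F_k(\ww)+\zz_{k,j}\big).
\]
By~\eqref{eq:contract}, the bracket has norm at most $\norm{\ww_{k,j}-\ww}$.
Since $\zz_{k,j}$ is centered, \eqref{eq:grad} gives
$\rms{\nabla F_k(\ww)+\zz_{k,j}}\le G_k$. Induction on $j$ completes the proof.
\end{proof}

The second lemma says that a round behaves like one step of SGD.

\begin{lemma}\label{lem:round}
Let $x_t\triangleq\eta_s\mu h_t$ and $Q\triangleq\max\{1,\eta_s^2\}B_0/J^2$.
Then
\[
\Delta_{t+1}\le
\begin{cases}
(1-2x_t)\,\Delta_t+h_t^2Q&\text{if }J\ge2,\\
(1-x_t)^2\Delta_t+h_t^2Q&\text{if }J=1\text{ and }x_t\le1/\kappa .
\end{cases}
\]
\end{lemma}
\begin{proof}
Put $\rr=\ww-\ws$, $\vv_k=\alpha_k(\ww-\ww_{k,J})/p_k$, and
$\uu=\sum_kp_k\vv_k$. The server projects the point $\ww-\sum_k\xi_k\vv_k$.
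Projection does not increase the distance to $\ws$, and the variables
$\xi_k-p_k$ are centered and independent of the local runs. Thus
\begin{equation}\label{eq:split}
\E\norm{\ww^{(t+1)}-\ws}^2\le\E\norm{\rr-\uu}^2
+\E\Big\lVert\sum_k(\xi_k-p_k)\vv_k\Big\rVert^2 .
\end{equation}

\emph{Sampling.} Write $l\sim k$ for distinct pairs at the same node. The last
term of~\eqref{eq:split} equals
\[
\E\sum_kp_k\Big((1-p_k)\norm{\vv_k}^2
 -\sum_{l\sim k}p_l\scalar{\vv_k}{\vv_l}\Big)
\le2\sum_kp_k(1-p_k)\,\E\norm{\vv_k}^2\le2h_t^2V .
\]
We used $-2\scalar{\vv_k}{\vv_l}\le\norm{\vv_k}^2+\norm{\vv_l}^2$, then
$\sum_{l\sim k}p_l\le1-p_k$, and then Lemma~\ref{lem:move}.\footnote{The proof
of Lemma~3 in \citet{kaplan} discards the cross terms. They are positive when
two exits pull in opposite directions. The factor $2$ repairs this step and
fits within the original constant $B$.}

\emph{Descent for $J\ge2$.} Lemma~\ref{lem:move} gives
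$\rms{\uu}\le\eta_sh_tG$. Since
$\E\uu=\sum_k\alpha_k\sum_j\eta_j\E\nabla F_k(\ww_{k,j})$, it also gives
\[
\norm{\E\uu-\eta_sh_t\nabla F(\ww)}
\le L\sum_k\alpha_k\sum_j\eta_j\,\E\norm{\ww_{k,j}-\ww}
\le\eta_sLG\sum_{l<j<J}\eta_l\eta_j\le\tfrac12\eta_sLGh_t^2 .
\]
Expand the square and use $\scalar{\rr}{\nabla F(\ww)}\ge\mu\norm{\rr}^2$ and
$L\norm{\rr}\le LR\le G$:
\begin{align*}
\E\norm{\rr-\uu}^2
&\le\norm{\rr}^2-2\eta_sh_t\scalar{\rr}{\nabla F(\ww)}
 +\eta_sL\norm{\rr}Gh_t^2+\eta_s^2G^2h_t^2\\
&\le(1-2x_t)\norm{\rr}^2+(\eta_s+\eta_s^2)G^2h_t^2 .
\end{align*}
Here $(\eta_s+\eta_s^2)G^2+2V\le Q$, because $8(J-1)^2\ge2J^2$.

\emph{Descent for $J=1$.} Now
$\uu=\eta_sh_t\nabla F(\ww)+h_t\sum_k\alpha_k\zz_{k,0}$, with independent
centered noises. As $\eta_sh_t\le1/L$ and $\nabla F(\ws)=0$,
\eqref{eq:contract} gives
\[
\E\norm{\rr-\uu}^2\le(1-x_t)^2\norm{\rr}^2+h_t^2\sum_k\alpha_k^2\sigma_k^2 ,
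\]
and $\sum_k\alpha_k^2\sigma_k^2+2V\le Q$.

In both cases, substitute into~\eqref{eq:split} and take total expectations.
\end{proof}

It remains to solve the recursion. We treat the original setting $\eta_s=1$
first, with explicit constants.

\begin{theorem}\label{thm:opt}
In the setting of Theorem~\ref{thm:main}, let
$b\triangleq(\gamma+1)/J-1\in[0,8\kappa-1]$ and $T\ge1$. If $\eta_s=1$, then
\begin{equation}\label{eq:explicit}
\Delta_T\le\frac{8B_0}{\mu^2J^2(T+b)}+\Big(\frac{1+b}{T+b}\Big)^2\Delta_1 .
\end{equation}
For any $\eta_s>1/4$ there is $t_0$, depending only on $\kappa$ and $\eta_s$,
such that
\begin{equation}\label{eq:general}
\Delta_T\le\frac{4Q}{(c-1)\mu^2T}+\Big(\frac{t_0}T\Big)^cR^2 .
\end{equation}
\end{theorem}
\begin{proof}
Since $\mu\eta^{(t,j)}=2/(J(t+b)+j)$, we have
\begin{equation}\label{eq:h}
\frac2{t+b+1}\le\mu h_t\le\frac2{t+b}.
\end{equation}

Let $\eta_s=1$. If $J=1$ then $x_t\le1/(4\kappa)$, so for every $J$
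Lemma~\ref{lem:round} gives $\Delta_{t+1}\le(1-x_t)\Delta_t+h_t^2Q$. With
$s=t+b\ge1$, \eqref{eq:h} gives $1-x_t\le(s-1)/(s+1)$ and
$h_t^2\le4/(\mu s)^2$. Multiplying by $s(s+1)\le2s^2$, we get
\[
(s+1)s\,\Delta_{t+1}\le s(s-1)\,\Delta_t+8Q/\mu^2 .
\]
Summing over $t<T$ yields
$(T+b)(T+b-1)\Delta_T\le(1+b)b\,\Delta_1+8(T-1)Q/\mu^2$. For $T\ge2$ this
implies~\eqref{eq:explicit}, because $b/(T+b-1)\le(1+b)/(T+b)$. The case $T=1$
is immediate.

For general $\eta_s$, \eqref{eq:h} gives
$2\eta_s/(t+8\kappa)\le x_t\le2\eta_s/t$. As $c<4\eta_s$, there is an integer
$t_0=t_0(\kappa,\eta_s)\ge c$ such that $x_t\le1/\kappa$ and
$1-2x_t\le(1-x_t)^2\le1-c/t$ for all $t\ge t_0$. Set $A=4Q/((c-1)\mu^2)$. For
$t\ge t_0$, Lemma~\ref{lem:round} gives
\[
\Delta_{t+1}\le\Big(1-\frac ct\Big)\Delta_t+\frac{(c-1)A}{t^2}
\le\Big(1-\frac ct\Big)\Big(\Delta_t-\frac At\Big)+\frac A{t+1},
\]
where we used $1/t-1/t^2\le1/(t+1)$. Therefore
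$\Delta_T-A/T\le R^2\prod_{t=t_0}^{T-1}(1-c/t)\le R^2(t_0/T)^c$ for
$T\ge t_0$. For $T<t_0$, \eqref{eq:general} follows from $\Delta_T\le R^2$.
\end{proof}

The shorter argument also preserves the explicit dependence on the parameters.
For $\eta_s=1$, \eqref{eq:explicit} and $J(T+b)\ge(\gamma+JT)/2$ give
\[
\E\big[F(\ww^{(T)})-F(\ws)\big]\le\frac L2\Delta_T
\le\frac{\kappa}{\gamma+JT}
\Big(\frac{8B_0}{\mu J}+\mu(\gamma+1)\Delta_1\Big).
\]
This is at most four times the bound in Theorem~2 of \citet{kaplan}, and its
first term is smaller by a factor of order $J$.

\end{document}
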